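# Cross-Validated Cost-Aware Ambiguity Sets for Exp-Concave Costs: Easy, Hard and Impossible Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware distributionally robust optimization divides a sample of size $m$ between training and calibration. We ask when cross-validation lets all $m$ points count for calibration, with no stability assumption on the training algorithm. We consider i.i.d. finitely supported data, bounded exp-concave costs, and arbitrary deterministic, order-invariant algorithms. The cross-validation score is averaged over many splits, each holding out $m/K$ points. Three regimes appear. If $K=o(\log m)$, the usual one-sided normal bound, enlarged by $\varepsilon/\sqrt m$ for any $\varepsilon>0$, is asymptotically valid for the average of the fitted decisions. If $\log m\ll K\ll\sqrt m$, the full-sample Hoeffding bound is asymptotically valid for some function of the data and the fits, whose existence we prove nonconstructively. However, any method that accesses the algorithm only through fits on subsamples then needs $e^{\Omega(K)}$ fits in the worst case. If $K\gg\sqrt m$, there are instances where no margin of order $m^{-1/2}$ certifies any decision. Both negative results hold for confidence levels above $2/3$.

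## I. Introduction

Many problems in operations research, learning and control take the form

$$\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)],\tag{1}$$

where the law of $\xi$ is known only through $m$ observations. Minimizing the empirical cost gives an optimistic picture of future performance. Distributionally robust optimization (DRO) instead returns a decision with a *certificate*, that is, a high-confidence upper bound on its expected cost [3], [4].

Schuurmans and Patrinos [1] observed that the ambiguity set need only restrict the expected cost of one reference decision. Their method, CADRO, trains this decision on one part of the data and calibrates the set on the other. Their extension to general distributions [2] keeps this division. Training on a fraction $1-1/K$ of the data therefore inflates the Hoeffding radius by $\sqrt K$.

Cross-validation is the obvious remedy, and [1] sets it aside because its guarantees are asymptotic. The known central limit theorems also require a stable algorithm [5], [6], and the usual intervals can undercover [7]. For arbitrary algorithms, cross-validation is no worse than one hold-out set [8], but it need not be more than a constant factor better [9], [10]. Black-box evaluation of algorithms has limits of its own [11]. Progressive validation [8] and ordered folds [12] do give guarantees without stability, but they score decisions trained on prefixes of the data, most of them far shorter than the full sample.

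These obstacles concern a decision or an algorithm that is prescribed in advance. In (1), we need only a one-sided bound, and we are free to choose the decision to which it applies. This suggests the following question. *If cross-validated costs are treated as $m$ independent observations, is there a decision that honors the resulting bound, and how hard is it to find?*

*Contributions.* For bounded exp-concave costs and arbitrary deterministic, order-invariant algorithms, we locate two thresholds, $K\approx\log m$ and $K\approx\sqrt m$.

1. Below the first, a one-sided central limit theorem holds for the average of the fits, without stability (Theorem 1).
2. Below the second, a single rule honors the full-sample Hoeffding bound asymptotically, for all algorithms and distributions. This follows from a dimension-free finite-sample inequality (Theorem 2).
3. In the worst case, a margin of order $m^{-1/2}$ requires superpolynomially many subsample fits above the first threshold (Theorem 3). Above the second it is unattainable (Theorem 4).

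*Notation.* Let $[m]=\{1,\dots,m\}$, let $\Delta_d$ be the probability simplex, and put $\|v\|_p^2=\sum_\xi p_\xi v_\xi^2$. For a sequence $y$, we write $y_I$ for the entries indexed by $I$, $y_{1:s}$ for the first $s$ entries, and $y^{-i}$, $y^{-ij}$ for $y$ with the indicated entries removed. The standard normal $(1-\beta)$-quantile is $z_\beta$, and $a\ll b$ means $a/b\to0$.

## II. Problem Statement

As in [1], let $\Xi=[d]$, $L(x)=(\ell(x,\xi))_{\xi\in\Xi}$ and $V(x,p)=\langle p,L(x)\rangle$. The data $y=(\xi_1,\dots,\xi_m)$ are i.i.d. from an unknown $p\in\Delta_d$, and $\hat p$ is their empirical distribution.

**Assumption 1 (Curvature).** The set $X\subset\mathbb R^n$ is nonempty, compact and convex. Each $\ell(\cdot,\xi):X\to[0,1]$ is continuous, and $e^{-4\kappa\ell(\cdot,\xi)}$ is concave for a common $\kappa\in(0,1/4]$.

After scaling, this covers bounded least squares and strongly convex Lipschitz costs.

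Fix $1\le k<m$, and set $\tau=m-k$ and $K=m/k$. A *learner* is any map $A:\Xi^\tau\to X$ that ignores the order of its arguments. A *split* is a set $D\subset[m]$ of size $k$. Its *fit* is $x_D=A(y_{[m]\setminus D})$, and $\hat p_D$ is the empirical distribution of $y_D$. With $\mathbb E_D$ denoting the average over all splits, define

$$\mathrm{CV}=\mathbb E_D\,V(x_D,\hat p_D),\qquad \mathrm{CV}_B=\frac1B\sum_{b=1}^BV(x_{D_b},\hat p_{D_b}),$$

where $D_1,\dots,D_B$ are independent uniform splits. The mean of either score is the expected out-of-sample cost of $A$.

A *resampling method with $B$ fits* knows $X$ and $\ell$, receives $y$, requests at most $B$ fits, and returns some $\bar x\in X$. It may choose its splits adaptively, randomize, and compute without limit. It has no other access to $A$.

Given $\beta\in(0,1/2]$, our aim is to find $\bar x$ such that

$$\limsup_{m\to\infty}\mathbb P\big[V(\bar x,p)>\mathrm{CV}+r_m\big]\le\beta,\qquad r_m=\sqrt{\frac{\log(1/\beta)}{2m}}.\tag{2}$$

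Here $r_m$ is the Hoeffding radius of [1] for a calibration set containing the *whole* sample.

In all limits, $\kappa$ and $\beta$ are fixed, while $n,d,X,\ell,A,p,k,B$ may vary arbitrarily with $m$. The positive results are thus uniform over problems, learners and distributions.

## III. Cross-Validated Cost-Aware DRO

### A. Motivation

If the fits always lie near one fixed decision, their held-out costs are essentially independent. If they disagree, curvature makes their average better than a typical fit, and the improvement can absorb an optimistic score. For squared loss, this is the ambiguity decomposition of [15].

The difficult case lies in between: the fits agree with each other, but on a decision that depends on the sample. We show that this essentially cannot happen for small $K$. For larger $K$ it can, and the information needed for a better decision may be confined to exponentially rare splits.

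### B. Ambiguity set parameterization and coverage

We retain the half-space of [1],

$$\mathcal P=\{q\in\Delta_d:\langle q,L(\bar x)\rangle\le\alpha\},\tag{3}$$

but let $\alpha$ be a cross-validation score plus a margin. Then $p\in\mathcal P$ exactly when $V(\bar x,p)\le\alpha$. On this event, a solution $\hat x$ of $\hat V=\min_{x\in X}\max_{q\in\mathcal P}V(x,q)$ satisfies $V(\hat x,p)\le\hat V\le\alpha$. It therefore suffices to study $\bar x$.

### C. Selection of $\bar x$

The simplest choice is the average of the fits, known as subagging [13] and closely related to aggregated hold-out [14].

> **Algorithm 1.** Given $y$, $A$, $B$, $\beta$ and $\varepsilon>0$:
> 1. Draw $B$ independent uniform splits and set $\bar x=\frac1B\sum_bx_{D_b}$.
> 2. Compute the mean $\mathrm{CV}_B$ and the standard deviation $\hat\sigma$ of the $Bk$ held-out costs.
> 3. Set $\alpha=\mathrm{CV}_B+(z_\beta\hat\sigma+\varepsilon)/\sqrt m$ and solve the DRO problem over (3).

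If (3) is empty, return $(\bar x,\alpha)$. For larger $K$, we replace the average by a minimax rule that uses every fit.

### D. Selection of $K$

For $\beta<1/3$, the results give the following worst-case picture.

| Regime | Is (2) attainable? | Number of fits |
|---|---|---|
| $K\ll\log m$ | Yes, by averaging | Polynomial in $m$ |
| $\log m\ll K\ll\sqrt m$ | Yes, by a minimax rule | At least $e^{\Omega(K)}$ |
| $K\gg\sqrt m$ | No | No number suffices |

Since $\mathrm{CV}_B-\mathrm{CV}=O_P(B^{-1/2})$, the two scores are interchangeable here when $B=m^2$.

## IV. Theoretical Properties

### A. Averaging

**Theorem 1 (Normal bound without stability).** *Let Assumption 1 hold, let $K=o(\log\min\{B,m\})$, and let $\bar x$ be given by Algorithm 1. There are nonrandom vectors $u=u_m\in[0,1]^d$ such that*

$$V(\bar x,p)-\mathrm{CV}_B\le\langle p-\hat p,u\rangle+o_P(m^{-1/2}).\tag{4}$$

*Moreover, for every fixed $\varepsilon>0$,*

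$$\limsup_{m\to\infty}\mathbb P\Big[V(\bar x,p)>\mathrm{CV}_B+\frac{z_\beta\hat\sigma+\varepsilon}{\sqrt m}\Big]\le\beta.\tag{5}$$

Because $\hat\sigma\le1/2$ and $z_\beta<\sqrt{2\log(1/\beta)}$, taking $B=m^2$ and $\varepsilon$ small gives (2).

*Proof.* Put $v_D=L(x_D)$, $\bar v=\mathbb E_Dv_D$ and $G=\mathbb E_D\|v_D-\bar v\|_p^2$. Let $\Omega=\min\{B,k\}$, so that $K=o(\log\Omega)$. Apply Lemma A.2 with $\gamma=\Omega^{-1/4}$ and $\delta=\Omega^{-1/(72K)}\to0$. It gives a vector $u$ such that, with probability tending to one,

$$G>\gamma\qquad\text{or}\qquad\mathbb E_D\|v_D-u\|_p^2\le h:=9\Omega^{-1/8}.\tag{6}$$

Note that $Kh\to0$.

Abbreviate $v_b=v_{D_b}$ and $\hat p_b=\hat p_{D_b}$. By Lemma A.1(i), $V(\bar x,p)-\mathrm{CV}_B\le Z-\kappa G_B$, where

$$Z=\frac1B\sum_b\langle p-\hat p_b,v_b\rangle,\qquad G_B=\frac1{2B^2}\sum_{b,b'}\|v_b-v_{b'}\|_p^2.$$

Each fit is independent of its held-out data, so $\mathbb EZ^2\le1/k$.

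*First case of (6).* A U-statistic of order $r$ in $N$ observations has variance at most $r/N$ times that of its kernel [17]. Given $y$, the quantity $\frac B{B-1}G_B$ is such a statistic, with mean $G$ and variance at most $G/B$. Since $B\gamma\to\infty$, Chebyshev's inequality gives $G_B\ge\gamma/4\ge k^{-1/4}/4$ outside an event of vanishing probability. Hence $\sqrt m(Z-\kappa G_B)\to-\infty$ in probability in this case. Thus (4) holds here, and the case contributes $o(1)$ to (5).

*Second case of (6).* Decompose

$$Z=\frac1B\sum_b\langle p-\hat p_b,u\rangle+\frac1B\sum_b\langle p-\hat p_b,v_b-u\rangle.$$

Given $y$, the first term has mean $\langle p-\hat p,u\rangle$ and variance at most $1/(kB)=o(1/m)$.

For the second term, let $\zeta_b=\langle p-\hat p_b,v_b-u\rangle/\|v_b-u\|_p$, with $0/0=0$. Conditioning on the split and its training data gives $\mathbb E\zeta_b^2\le1/k$. In the present case, Markov's inequality gives $\frac1B\sum_b\|v_b-u\|_p^2=O_P(h)$. By Cauchy–Schwarz, the second term is $O_P(\sqrt{h/k})=o_P(m^{-1/2})$. This proves (4).

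Let $\sigma^2$ be the variance of $u_\xi$ under $p$. For $w_b$ equal to $u$, $u^2$ or $(v_b-u)^2$, with entrywise squares, we have $\frac1B\sum_b\langle\hat p_b-p,w_b\rangle=O_P(k^{-1/2})$. So the held-out costs differ from the corresponding values $u_{\xi_i}$ by $o_P(1)$ in mean square, and $\hat\sigma=\sigma+o_P(1)$ in this case.

The probability in (5) is therefore at most

$$\mathbb P\big[\sqrt m\langle p-\hat p,u\rangle>z_\beta\sigma+\varepsilon/2\big]+o(1).$$

This is at most $\beta+o(1)$, by the Berry–Esseen theorem when $\sigma\ge m^{-1/4}$ and by Chebyshev's inequality otherwise. ∎

### B. A minimax rule

**Theorem 2 (Full-sample Hoeffding bound).** *Let Assumption 1 hold. Fix an integer $J$ with $1\le J\le k/2-1$, and let $0<\lambda\le\kappa J/7$. There is a deterministic resampling method with $\binom mk$ fits such that, for every learner and every $p$,*

$$\log\mathbb E\,e^{\lambda(V(\bar x,p)-\mathrm{CV})}\le\psi:=\frac{\lambda^2}{8m}+\frac\lambda J+\frac{11\lambda^2J}{m^2}.\tag{7}$$

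*In particular, $V(\bar x,p)\le\mathrm{CV}+(\psi+\log(1/\beta))/\lambda$ with probability at least $1-\beta$. If $K=o(\sqrt m)$, then $J$ and $\lambda$ can be chosen so that (2) holds.*

The first term of $\psi$ is exactly Hoeffding's bound for one fixed decision and $m$ independent observations. We prove (7) in dual form, which calls for some definitions.

The *record* of $z\in\Xi^s$, $s\ge\tau$, consists of its unordered entries and the values of $A$ on its subsamples of size $\tau$. A *rule* of order $s$ maps such records to $X$. We write $f(z)$, suppressing $A$. The learner itself is a rule of order $\tau$.

An *environment* of length $t$ is a joint law $\mu$ of $\omega=(q,A)$ and $y\in\Xi^t$ with three properties. The distribution–learner pair $\omega$ takes finitely many values, $y$ is exchangeable given $\omega$, and

$$H(\mu):=\mathbb E\log\frac{\mu(y\mid\omega)}{q^{\otimes t}(y)}<\infty.$$

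Being an average of relative entropies, $H(\mu)$ is nonnegative.

Let $\mathcal F_s$ be generated by $y_{1:s}$ and its record. By exchangeability, the conditional laws of $q$ and $\xi_{s+1}$ given $\mathcal F_s$ depend only on the record. For $\tau\le s<t$, let $f_s$ be a rule minimizing the conditional expected cost on $\xi_{s+1}$. Define

$$R_s(\mu)=\mathbb E\,\ell(f_s(y_{1:s}),\xi_{s+1}),\qquad\mathcal V(\mu)=\min_f\mathbb E\,V(f(y),q),$$

where $f$ ranges over rules of order $t$. Allowing randomized decisions based on $\mathcal F_t$ would not lower $\mathcal V(\mu)$.

For any $\mathcal F_s$-measurable decision $x$, Lemma A.1(ii) shows that $Y=\ell(x,\xi_{s+1})-\ell(f_s(y_{1:s}),\xi_{s+1})$ satisfies

$$\mathbb E[Y\mid\mathcal F_s]\ge\kappa\,\mathbb E[Y^2\mid\mathcal F_s].\tag{8}$$

Together with exchangeability, this implies that $R_s$ is nonincreasing in $s$.

**Lemma 1 (Dual inequality).** *Under the hypotheses of Theorem 2, every environment of length $m$ satisfies $\lambda(\mathcal V(\mu)-R_\tau(\mu))\le H(\mu)+\psi$.*

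The proof repeatedly deletes an observation, favoring those of low cost. As long as the costs are optimistic, each deletion reduces $H$. Curvature ensures that the deletions raise the costs only slowly.

*Proof.* Let $\eta=\lambda/J$ and $\mu_0=\mu$. For $0\le j<J$, obtain $\mu_{j+1}$ from $\mu_j$ by Lemma A.3, with length $t_j=m-j$ and lower index $b_j=m-2J-2+j\ge\tau$. Write

$$S_j=\sum_{s=b_j}^{t_j-1}R_s(\mu_j),\qquad T_j=R_{t_j-1}(\mu_j),\qquad\rho_j=\frac{2(J-j)}{m-j}.$$

Since $\mathcal V(\mu_j)\ge\mathcal V(\mu)$ and $H(\mu_J)\ge0$, summing Lemma A.3(i) gives

$$\lambda\mathcal V(\mu)\le H(\mu)+\eta\sum_{j=1}^JT_j.\tag{9}$$

Lemma A.3(ii) reads $S_{j+1}+2T_j\le S_j+\eta(\rho_j/4+5\rho_j^2)$. We also have $S_J\ge2T_J$, $S_0\le(2J+1)R_\tau(\mu)+T_0$, $T_0\ge0$ and $R_\tau(\mu)\le1$. Summing yields

$$2\sum_{j=1}^JT_j\le2JR_\tau(\mu)+1+\eta\sum_{j<J}\Big(\frac{\rho_j}4+5\rho_j^2\Big).\tag{10}$$

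As $J\le m/2$, we have $\rho_j\le2J/m$ and $\rho_j\le2(J-j)/m+J^2/m^2$. The last sum in (10) is thus at most $\frac{J^2}{4m}+\frac18+\frac{21J^3}{m^2}$. Substituting into (9) proves the claim. ∎

*Proof of Theorem 2.* For a rule $f$ of order $m$ and an environment $\mu$ of length $m$, let

$$\Phi(f,\mu)=\lambda\,\mathbb E_\mu[V(f(y),q)-\mathrm{CV}]-H(\mu).$$

The rules form a convex set that is compact in the product topology, and $\Phi$ is convex and continuous in $f$. The environments form a convex set, and $\Phi$ is concave in $\mu$ by the log-sum inequality. Under these conditions, Fan's minimax theorem [18] gives $\min_f\sup_\mu\Phi=\sup_\mu\min_f\Phi$.

By exchangeability, $\mathbb E_\mu\mathrm{CV}=\mathbb E_\mu\ell(A(y_{1:\tau}),\xi_{\tau+1})\ge R_\tau(\mu)$. Lemma 1 therefore gives $\min_f\Phi(f,\mu)\le\psi$ for every $\mu$. Hence a single rule $f$ satisfies $\Phi(f,\mu)\le\psi$ for all $\mu$.

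Set $\bar x=f(y)$, fix $\omega=(p,A)$, and take $\mu(y)\propto p^{\otimes m}(y)e^{\lambda(V(\bar x,p)-\mathrm{CV})}$. This law is exchangeable, and $\Phi(f,\mu)$ equals the left side of (7). The tail bound follows from Markov's inequality.

Finally, suppose $K=o(\sqrt m)$. Take $\lambda=\sqrt{8m\log(1/\beta)}$ and $J=\min\{\lfloor k/2\rfloor-1,\lfloor m^{3/4}\rfloor\}$. Then $\lambda/J\to0$ and $J/m\to0$, so the choice is eventually admissible and $\psi\to\log(1/\beta)$. The probability in (2) is at most $e^{\psi-\lambda r_m}\to\beta$. ∎

## V. Illustrative Examples

Two least-squares instances show that neither threshold can be moved. Let

$$\Xi=[n]\times\{\pm1\},\qquad X=[-1,1]^n,\qquad\ell(x,(z,s))=\tfrac14(x_z-s)^2.\tag{11}$$

Assumption 1 holds with $\kappa=1/8$.

### A. Exponentially many fits are necessary

**Theorem 3.** *For each $C>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $1\le B\le e^{cK}/m$, and consider (11) with $n=m^3$. For every resampling method with $B$ fits, some learner and some $p$ satisfy*

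$$\mathbb P\big[V(\bar x,p)>\mathrm{CV}+C/\sqrt m\big]\ge1/3.$$

*Proof.* Let $N$ be centered normal with variance $3/4$. Choose an integer $M$ so large that the solution $t$ of $\mathbb P[N>t]=1/M$ exceeds $4C$. Since $(1-1/M)^{M-1}>1/e$, there is a $\delta>0$ with

$$M\,\mathbb P[N>t+\delta]\,\mathbb P[N<t-\delta]^{M-1}>0.35.\tag{12}$$

Set $c=\delta^2/2$.

*A random instance.* Draw $\theta\in\{\pm1\}^n$ uniformly, and let $p$ be the law of $(z,\theta_z)$ for uniform $z$. For $a\in[M]$, let $h^a_z=\theta_z\epsilon^a_z$, where the $\epsilon^a_z$ are independent signs of mean $1/2$. For a dataset $w$, put

$$Q_a(w)=\sum_{(z,s)\in w}(h^a_zs-\tfrac12).$$

The learner returns $h^a/2$ for the first $a$ with $Q_a(w)\ge t\sqrt m$, and returns $0$ if there is none.

With probability at least $1-1/m$, the sampled indices $z_i$ are distinct, and we condition on this. The $Q_a(y)$ are then independent. Let $E_a$ be the event that $Q_a(y)>(t+\delta)\sqrt m$ and $Q_b(y)<(t-\delta)\sqrt m$ for all $b\ne a$. By (12) and the central limit theorem, $\mathbb P[\bigcup_aE_a]>0.35$ for large $m$.

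For any split $D$ chosen independently of $\epsilon^b$, Hoeffding's inequality gives

$$\mathbb P\big[|Q_b(y_D)|\ge\delta\sqrt m\big]\le2e^{-cK}\le\frac2{Bm}.\tag{13}$$

*The score is low.* By (13), the fraction of splits with $|Q_b(y_D)|\ge\delta\sqrt m$ for some $b$ is $O_P(1/m)$. On $E_a$, every other split returns $h^a/2$. The cost of this decision at $(z,s)$ is $\frac5{16}-\frac14h^a_zs$. Hence, on $E_a$,

$$\mathrm{CV}\le\frac3{16}-\frac t{4\sqrt m}+O_P(1/m).\tag{14}$$

*The method sees only one candidate.* Rerun the method with the same data and random seed, but on the learner whose list contains only $h^a$. Its splits and its output $\bar x^a$ depend only on $y$, $h^a$ and the seed. They are therefore independent of $\epsilon^b$ for $b\ne a$.

By (13) and a union bound, with probability $1-O(1/m)$ all these splits satisfy $|Q_b(y_D)|<\delta\sqrt m$ for all $b\ne a$. On $E_a$, the two learners then answer every request identically, so $\bar x=\bar x^a$.

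Given $y$, $h^a$ and the seed, the unobserved $\theta_z$ are independent with variance $3/4$. It follows that

$$V(\bar x^a,p)\ge\tfrac3{16}(1-m/n)-O_P(n^{-1/2}).$$

Comparing with (14) and using $t>4C$, the failure probability is at least $0.35-o(1)$, uniformly over methods. This is an average over instances, so some fixed instance attains it. ∎

### B. No decision suffices

The next learner is a smooth relative of the parity examples for leave-one-out estimates in [20].

**Theorem 4.** *Consider (11) with $n=1$ and uniform $p$, and let $K\to\infty$. There are learners such that*

$$\liminf_{m\to\infty}\mathbb P\Big[\mathrm{CV}<\min_{x\in X}V(x,p)-\frac1{200k}\Big]\ge\frac13.$$

*Thus, if $K\gg\sqrt m$ and $\beta<1/3$, no decision is certified by $\mathrm{CV}+C/\sqrt m$ at level $1-\beta$ for large $m$, whatever the constant $C$.*

*Proof.* The optimal cost is $1/4$. Let $\nu=k^{-1/2}$, and let the learner return $\frac\nu5\sin(\nu\sum s_i)$, where the sum runs over its training data. Put $S=\sum_{i\le m}s_i$ and $Y_D=\nu\sum_{i\in D}s_i$. Expanding the square gives

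$$4\,\mathrm{CV}\le1+\frac1{25k}-\frac{2U}{5k},$$

where

$$U=\sin(\nu S)\,\mathbb E_D[Y_D\cos Y_D]-\cos(\nu S)\,\mathbb E_D[Y_D\sin Y_D].$$

Both averages are U-statistics with variance at most $k/m\to0$. Their means are $0$ and

$$\sqrt k\,\sin\nu\,\cos^{k-1}\nu\ge\tfrac56\cdot\tfrac12>\tfrac25.$$

Whenever $\cos(\nu S)\le-1/2$, we thus have $U\ge1/5-o_P(1)$, and so $\mathrm{CV}\le\frac14-\frac{1-o_P(1)}{100k}$.

It remains to show that this event has limiting probability $1/3$. For each $j\ge1$, the $j$th Fourier coefficient of $\nu S$ is $\cos^m(j\nu)$. It tends to zero when $k$ is constant, since $j\nu\notin\pi\mathbb Z$. It also tends to zero when $k\to\infty$, since $m/k\to\infty$. Passing to subsequences covers the general case. Hence $\nu S$ is asymptotically uniform modulo $2\pi$. ∎

**Remark.** Curvature cannot be dropped. Take the linear cost $(1-xs)/2$ and the learner $\sin(\nu\sum s_i)$. Every decision has expected cost $1/2$, while $\mathrm{CV}=\frac12-U/(2\sqrt k)$. Margins of order $m^{-1/2}$ then fail as soon as $K\to\infty$.

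## VI. Conclusion and Future Work

For bounded exp-concave costs, a cost-aware ambiguity set can be calibrated asymptotically at the full-sample radius while the learner trains on all but a vanishing fraction of the data. No stability is needed. Averaging suffices below $K\approx\log m$. A suitable decision exists below $K\approx\sqrt m$, but between the thresholds it can take exponentially many fits in $K$ to find.

Several questions remain. Theorem 1 is asymptotic, and its proof gives only slow convergence. In the middle regime, we do not know whether the normal margin is attainable, or whether $e^{O(K)}$ fits suffice. Single-partition $K$-fold scores and continuous distributions are not treated here.

## Appendix: Technical Lemmas

The first lemma is standard. Its second part is the Bernstein condition; see [19].

**Lemma A.1 (Curvature).** *Let Assumption 1 hold.*

*(i) Every finitely valued random decision $x$ satisfies $\ell(\mathbb Ex,\xi)\le\mathbb E\ell(x,\xi)-\kappa\operatorname{Var}\ell(x,\xi)$ for each fixed $\xi$. In particular, the costs are convex.*

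*(ii) If $x_q$ minimizes $V(\cdot,q)$, then $V(x,q)-V(x_q,q)\ge\kappa\|L(x)-L(x_q)\|_q^2$ for all $x\in X$.*

*Proof.* Let $Y=\ell(x,\xi)-\mathbb E\ell(x,\xi)$. Exp-concavity gives

$$\ell(\mathbb Ex,\xi)-\mathbb E\ell(x,\xi)\le-\tfrac1{4\kappa}\log\mathbb Ee^{-4\kappa Y}.$$

Part (i) follows from $e^{-t}\ge1-t+t^2/3$ on $[-1,1]$ and $\log(1+t)\ge3t/4$ on $[0,1/3]$. For (ii), apply (i) to the decision that equals $x$ with probability $\theta$ and $x_q$ otherwise. Average over $q$, use the optimality of $x_q$, divide by $\theta$, and let $\theta\downarrow0$. ∎

**Lemma A.2 (Agreeing fits have a common center).** *Define $v_D$, $\bar v$ and $G$ as in the proof of Theorem 1. Let $\gamma>0$ and $\delta\in(0,1)$, with $2e^{-k/6}\le\delta^{8K}$. Then some nonrandom $u\in[0,1]^d$ satisfies*

$$\mathbb P\big[G\le\gamma,\ \mathbb E_D\|v_D-u\|_p^2>9\gamma\delta^{-9K}\big]\le17\delta.$$

*Proof.* We use reverse hypercontractivity [16] in the following form. Let $y'$ be obtained from $y\sim p^{\otimes m}$ by independently keeping each entry with probability $\varrho<1$ and otherwise redrawing it from $p$. If $E_1,E_2\subset\Xi^m$ have probability at least $\delta$, then

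$$\mathbb P[y\in E_1,\ y'\in E_2]\ge\delta^{2/(1-\sqrt\varrho)}.$$

Take $\varrho=1-1/(2K)$, so that the exponent is at most $8K$. Let $O$ be the event that at most $k$ entries are redrawn. Chernoff's bound gives $\mathbb P[O^c]\le e^{-k/6}$, and hence

$$\mathbb P[y\in E_1,\ y'\in E_2,\ O]\ge\pi_0:=\delta^{8K}/2.\tag{15}$$

On $O$, let $D$ be a uniform split containing the redrawn positions. Off $O$, let it be any uniform split. Then $D$ is uniform and is independent of $y$, and also of $y'$. Moreover, $v_D(y)=v_D(y')$ on $O$. With $\mathcal S=\{G\le\gamma\}$, the triangle inequality gives

$$\mathbb E\big[\|\bar v(y)-\bar v(y')\|_p^2;\ y,y'\in\mathcal S,\ O\big]\le4\gamma.\tag{16}$$

We may assume $\mathbb P[\mathcal S]>2\delta$. Draw independent standard normal variables $g_\xi$, and put $\phi(y)=\sum_\xi\sqrt{p_\xi}\,g_\xi\bar v_\xi(y)$. Given $g$, let $a$ be the smallest number with $\mathbb P[\mathcal S,\phi\le a]\ge\delta$, and let $b$ be the largest with $\mathbb P[\mathcal S,\phi\ge b]\ge\delta$. Then $a\le b$ and $\mathbb P[\mathcal S,\phi\notin[a,b]]\le2\delta$. Apply (15) to these two sets and average over $g$. By (16), $\mathbb E(b-a)^2\le4\gamma/\pi_0$.

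Set $t^2=4\gamma/(\pi_0\delta)$, so that $\mathbb P[b-a>t]\le\delta$. For an independent copy $y''$ of $y$,

$$\mathbb P\big[y,y''\in\mathcal S,\ |\phi(y)-\phi(y'')|>t\big]\le5\delta\,\mathbb P[\mathcal S].$$

If $\|\bar v(y)-\bar v(y'')\|_p>t$, then $|\phi(y)-\phi(y'')|>t$ with probability above $0.3$ over $g$. Consequently, for some fixed $y''\in\mathcal S$, the vector $u=\bar v(y'')$ satisfies $\mathbb P[\mathcal S,\|\bar v-u\|_p>t]\le17\delta$. The claim follows from $\mathbb E_D\|v_D-u\|_p^2=G+\|\bar v-u\|_p^2$ and $t^2\le8\gamma\delta^{-9K}$. ∎

**Lemma A.3 (Biased deletion).** *Let Assumption 1 hold, and let $\mu$ be an environment of length $t$. Let $\tau\le b\le t-3$, $0<\eta\le\kappa/7$ and $\rho=(t-b-2)/t$. There is an environment $\mu'$ of length $t-1$ such that $\mathcal V(\mu')\ge\mathcal V(\mu)$ and*

$$\text{(i)}\quad\eta\big(\mathcal V(\mu)-R_{t-2}(\mu')\big)\le H(\mu)-H(\mu'),$$

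$$\text{(ii)}\quad\sum_{s=b+1}^{t-2}R_s(\mu')+2R_{t-1}(\mu)\le\sum_{s=b}^{t-1}R_s(\mu)+\eta\Big(\frac\rho4+5\rho^2\Big).$$

*Proof.* Throughout, $f_s$, $R_s$, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to $\mu$, and $\mathbb E'$ refers to $\mu'$.

*Construction.* For a rule $g$ of order $t-2$, define

$$c_{ij}=\ell(g(y^{-ij}),\xi_j)-\ell(g(y^{-ij}),\xi_i),\qquad h_i=\frac1{t-1}\sum_{j\ne i}c_{ij},\qquad w_i=1+\eta h_i.$$

Then $|h_i|\le1$, and $\sum_ih_i=0$ by antisymmetry. Delete an index $I$, chosen to be $i$ with probability $w_i/t$. By exchangeability, $(\omega,y^{-I},\xi_I)$ has law

$$\tilde\mu(\omega,z,\xi)=\mu(\omega,z,\xi)\,w_t(z,\xi).$$

This is symmetric in $z$, so the law $\mu^g$ of $(\omega,y^{-I})$ is an environment.

Only finitely many records occur, so $g$ ranges over a finite power of $X$. Map $g$ to the set of rules $g'$ minimizing $\mathbb E_{\mu^g}\ell(g'(y_{1:t-2}),\xi_{t-1})$. This correspondence has nonempty convex values and a closed graph. Let $g$ be a fixed point, which exists by Kakutani's theorem, and put $\mu'=\mu^g$. Then $g$ attains $R_{t-2}(\mu')$.

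The deletion uses only $\mathcal F_t$ and independent randomness. Hence $\mathcal V(\mu')$ and $\mathbb E'V(g(y_{1:t-2}),q)$ are both at least $\mathcal V(\mu)$.

*Part (i).* Let $\Lambda$ and $\Lambda'$ be the likelihood ratios in the definitions of $H(\mu)$ and $H(\mu')$. Since $\Lambda$ is symmetric in the data, $H(\mu)=\mathbb E_{\tilde\mu}\log\Lambda$. Using $\log x\le x-1$,

$$
\begin{aligned}
H(\mu')-H(\mu)&\le\mathbb E_{\tilde\mu}[\Lambda'/\Lambda]-1\le\mathbb E'\sum_\xi q_\xi\,w_t(y,\xi)-1\\
&=\eta\,\mathbb E'\big[\ell(g(y_{1:t-2}),\xi_{t-1})-V(g(y_{1:t-2}),q)\big].
\end{aligned}
$$

The last expression is at most $\eta(R_{t-2}(\mu')-\mathcal V(\mu))$.

*Part (ii): two distance bounds.* Put

$$\Gamma=R_b-R_{t-1},\qquad\Gamma'=\mathbb E'\ell(f_{t-2}(y_{1:t-2}),\xi_{t-1})-R_{t-2}(\mu'),$$

and let $\epsilon=\sqrt{\Gamma/\kappa}$ and $\epsilon'=\sqrt{2\Gamma'/\kappa}$. For $I_1\subseteq I_2\subseteq[t]\setminus\{i\}$ with $|I_1|\ge b$, exchangeability and (8) give

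$$\|\ell(f_{|I_1|}(y_{I_1}),\xi_i)-\ell(f_{|I_2|}(y_{I_2}),\xi_i)\|\le\epsilon.\tag{17}$$

Applying (8) under $\mu'$, and using $w_i\ge1/2$, gives

$$\|\ell(g(y^{-ij}),\xi_i)-\ell(f_{t-2}(y^{-ij}),\xi_i)\|\le\epsilon'.\tag{18}$$

*Decomposition.* Let $a=b+2$. As in progressive validation [8], consider the cumulative costs

$$C(z)=\sum_{s=a-1}^{t-2}\ell(f_s(z_{1:s}),z_{s+1}),\qquad C^+=\sum_{s=a}^{t-1}\ell(f_s(y_{1:s}),\xi_{s+1}).$$

The optimality of the $R_s(\mu')$ and the identity $\sum_ih_i=0$ give

$$\sum_{s=b+1}^{t-2}R_s(\mu')+\Gamma'\le\mathbb E'C=\sum_{s=b+1}^{t-2}R_s+\eta\Theta,\tag{19}$$

where $\Theta=\frac1t\sum_i\mathbb E[h_i(C(y^{-i})-C^+)]$. Matching terms shows that

$$C(y^{-i})-C^+=F_i+\sum_{s=\max\{a,i\}}^{t-1}Y_{is}.$$

Here $Y_{is}=\ell(f_{s-1}(y_{1:s}^{-i}),\xi_{s+1})-\ell(f_s(y_{1:s}),\xi_{s+1})$. The boundary term is $F_i=0$ for $i\le a$, and

$$F_i=\ell(f_{a-1}(y_{1:a-1}),\xi_a)-\ell(f_{i-1}(y_{1:i-1}),\xi_i)\quad\text{for }i>a.$$

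Write $\sum_sY_{is}=P_i+M_i$, where $P_i=\sum_s\mathbb E[Y_{is}\mid\mathcal F_s]$ and $M_i$ is a sum of martingale differences. Since $\mathbb EY_{is}=R_{s-1}-R_s$, inequality (8) gives

$$P_i\ge0,\qquad\mathbb EP_i\le\Gamma,\qquad\|M_i\|\le\epsilon,\qquad\mathbb E[M_i\mid\mathcal F_a]=0.$$

We now bound the three contributions to $\Theta$.

*Drift.* We have $\mathbb E[h_iP_i]\le\Gamma\le\epsilon^2$.

*Martingale.* For $i,j\le a$, replace $g(y^{-ij})$ in $c_{ij}$ by $f_b(y_{1:a}^{-ij})$. The result is $\mathcal F_a$-measurable, hence orthogonal to $M_i$. By (17) and (18), it is within $2(\epsilon+\epsilon')$ of $c_{ij}$ in $L^2$. Thus $\mathbb E[c_{ij}M_i]\le2\epsilon(\epsilon+\epsilon')$. The remaining pairs form a fraction at most $2\rho$ of all pairs, and each satisfies $\mathbb E[c_{ij}M_i]\le\epsilon$. The contribution is at most $2\epsilon(\epsilon+\epsilon')+2\rho\epsilon$.

*Boundary.* Let $u_i=\ell(f_{t-1}(y^{-i}),\xi_i)$ and fix $i>a$. By (17) and (18),

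$$\|F_i-(u_a-u_i)\|\le2\epsilon,\qquad\|c_{ij}-(u_j-u_i)\|\le2(\epsilon+\epsilon').$$

The $u_j$ are exchangeable, and their empirical variance is at most $1/4$. Since $t\ge3$,

$$\frac1{t-1}\sum_{j\ne i}\mathbb E[(u_j-u_i)(u_a-u_i)]=\frac{t\,\mathbb E(u_1-u_2)^2}{2(t-1)}\le\frac{t^2}{4(t-1)^2}\le\frac14+\frac1t.$$

A fraction $\rho\ge1/t$ of the indices exceed $a$. The contribution is therefore at most $\rho(\frac14+\rho+4\epsilon+2\epsilon')$.

*Conclusion.* Adding the three contributions and using $2xy\le x^2+y^2$,

$$\Theta\le7\epsilon^2+2\epsilon'^2+\rho/4+5\rho^2.$$

As $\eta\le\kappa/7$, this gives $\eta\Theta\le\Gamma+\Gamma'+\eta(\rho/4+5\rho^2)$. Substituting into (19), cancelling $\Gamma'$, and using $\Gamma=R_b-R_{t-1}$ proves (ii). ∎
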